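# On the Detection Boundary for Rare Innovation Shocks in Autoregression with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary AR($p$) sequence with unknown parameters is observed with additive outliers. The outliers have an arbitrary unknown distribution $\Pi$ and intensity $\gamma n^{-g}$, $0<g<1$. Normality of the innovations is tested against the alternative that a fraction $\rho_n\ll n^{-1/2}$ of them contain shocks. The shocks may thus be far rarer than the outliers. We find the exact detection boundary for every nonzero vector of autoregression coefficients. On one side of it, one fixed outlier distribution makes all tests powerless. On the other side, one test, built from weighted cell frequencies of residual vectors, has both error probabilities tending to zero uniformly in $\Pi$. For the intensity $\gamma n^{-1/2}$ the boundary is the average of two rescaled Ingster–Donoho–Jin curves. It coincides with the boundary for clean data if and only if no coefficient of the autoregressive polynomial accounts for more than half of the sum of the squared coefficients.

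## 1. Introduction and statement of the problem

Let $\{v_t\}$ be the stationary solution of
$$
v_t-\mu=\beta_1(v_{t-1}-\mu)+\dots+\beta_p(v_{t-p}-\mu)+\varepsilon_t,\qquad t\in\mathbb Z. \tag{1.1}
$$
The innovations $\varepsilon_t$ are i.i.d. with distribution function $G$. The mean $\mu$ and the vector $\boldsymbol\beta=(\beta_1,\dots,\beta_p)^T$ are unknown. Throughout, $\boldsymbol\beta\ne0$ and the polynomial $a(z)=1-\beta_1z-\dots-\beta_pz^p$ has no zeros in $|z|\le1$. We put $\beta_0=-1$.

The data are
$$
y_t=v_t+z_t\xi_t,\qquad t=1-p,\dots,n. \tag{1.2}
$$
Here the $z_t$ are i.i.d. Bernoulli variables with
$$
\mathsf P(z_t=1)=\gamma_n=\min(1,\gamma n^{-g}),\qquad \gamma\ge0,\quad 0<g<1.
$$
The outliers $\xi_t$ are i.i.d. with an unknown distribution $\Pi$, and the sequences $\{v_t\},\{z_t\},\{\xi_t\}$ are independent. For $g=1/2$ this is the scheme of Boldin [2, 3], a local form of the Martin–Yohai model [13].

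The hypothesis is
$$
H_\Phi\colon\ \varepsilon_t=\sigma\eta_t,\qquad \eta_t\sim N(0,1),\quad \sigma>0\text{ unknown}.
$$
The alternative is
$$
H_{1n}\colon\ \varepsilon_t=\sigma(\eta_t+\zeta_t). \tag{1.3}
$$
The *shocks* $\zeta_t$ are i.i.d. and independent of $\{\eta_t\}$. With probability $1-\rho_n$ we have $\zeta_t=0$. Otherwise $\zeta_t$ has a symmetric distribution $Q_n$ with no atom at zero. Thus $G$ is the mixture $(1-\rho_n)\Phi(x/\sigma)+\rho_nH_n(x)$, where $H_n(x)=(\Phi*Q_n)(x/\sigma)$.

In [2, 3] both $\rho_n$ and $\gamma_n$ are of order $n^{-1/2}$. The limiting power of the symmetrized Pearson test then depends on the sum of two shifts, one due to the alternative and one due to the outliers. When $\rho_n\ll\gamma_n$, the first shift is lost in the second. We ask how rare the shocks may be if some test is still to detect them, whatever the distribution of the outliers.

For independent normal data the answer is known. Suppose $\rho_n=n^{-b}$ with $b>1/2$, and let the shocks have size $\sqrt{2r\ln n}$. Detection is possible for $b<B(r)$ and impossible for $b>B(r)$, where
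$$
B(r)=\begin{cases}1/2+r,&0\le r\le1/4,\\ 1-(1-\sqrt r)_+^2,&r>1/4.\end{cases} \tag{1.4}
$$
This is due to Ingster [11] and Donoho and Jin [8].

We find the corresponding curve $b^*(r)$ in the scheme (1.1)–(1.2) for all $\boldsymbol\beta\neq0$ and all $g$. For $g=1/2$ it is
$$
b^*(r)=\tfrac12B(2\bar qr)+\tfrac12B\big(2(1-\bar q)r\big),\qquad \bar q=\max(q,\tfrac12),\qquad q=\frac{\max_{0\le j\le p}\beta_j^2}{\sum_{j=0}^p\beta_j^2}. \tag{1.5}
$$
The same curve settles the problem for general $Q_n$, including the case of a fixed normal $H$. The assumption $\boldsymbol\beta\ne0$ is necessary, since for $\boldsymbol\beta=0$ a shock and an outlier are the same thing.

The boundary (1.4) was extended to general sparse mixtures in [4, 5, 12]. We take from Cai and Wu [5] and Kotekal [12] the use of the Hellinger distance and the general shape of formula (2.2) below. Those papers treat independent observations with a known null distribution. An unknown symmetric null is treated in [1]. Hall and Jin [10] detect a sparse sequence added to correlated Gaussian noise, so their signal is our nuisance. The distinction between additive and innovation outliers goes back to Fox [9], and procedures for classifying individual outliers are given in [6, 7]. We know of no earlier detection boundary for one type in the presence of the other.

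The main difficulty is that the outliers change the frequency of a cell by an unknown amount, which may far exceed the contribution of the shocks. We therefore count the residual vectors in a cell with signed weights. The weights are chosen so that outliers of any size contribute almost nothing on average, while shocks contribute a positive amount. The construction rests on a simple fact: a shock spoils many forecasts made across it, whereas $N-1$ outliers cannot spoil $N$ forecasts that involve disjoint sets of observations.

Section 2 contains the results, of which Theorems 2.1–2.3 are the main ones, together with their proofs.

## 2. Main results

### 2.1. Definition of the boundary

Put $\ell=\sqrt{2\ln n}$. We make two assumptions about the alternative.

**Condition (i).** $\rho_n\le n^{-b_0}$ for some $b_0>1/2$.

**Condition (ii).** $\mathsf E|\zeta_1|I(|\zeta_1|>R\ell)=o(1/n)$ for some constant $R>0$.

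The intensity of shocks of size at least $\ell\sqrt r$ is
$$
\rho_n(r)=\rho_nQ_n\{|\zeta|\ge\ell\sqrt r\},\qquad r\ge0.
$$
The parameter $\theta=(\mu,\boldsymbol\beta,\sigma)$ is fixed. The letter $C$ denotes positive constants that do not depend on $n$ or $\Pi$, and $|\cdot|$ is the Euclidean norm.

Given the shocks and the outliers, the vector formed by $y_{1-p},\dots,y_0$ and $y_t-\sum_{j=1}^p\beta_jy_{t-j}$, $1\le t\le n$, is Gaussian, and its inverse covariance matrix has bounded norm. Shifting it by $m$ therefore changes its law by at most $C|m|$ in total variation. By Condition (ii), deleting all shocks larger than $R\ell$ produces a shift of expected norm $o(1)$. It also lowers $\rho_n(r)$ by only $o(1/n)$. Hence in all proofs we may and do assume
$$
|\zeta_t|\le R\ell .
$$

Let $\{e_j\}$ be the standard basis of $l_2(\mathbb Z)$. In the sequence of residuals, a unit shock at time $j$ leaves the trace $e_j$. A unit outlier leaves the trace
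$$
\mathbf a_j=e_j-\beta_1e_{j+1}-\dots-\beta_pe_{j+p}.
$$
For a finitely supported sequence $w$, let $\|w\|_0$ be the size of its support and let $Dw=\sum_jw_j\mathbf a_j$. Define
$$
J(x)=\min\Big\{1,\ \inf_w\big(g\|w\|_0+|x-Dw|^2\big)\Big\},\qquad x\in l_2(\mathbb Z), \tag{2.1}
$$
$$
b^*(r)=\tfrac12+\sup_x\big\{\tfrac12J(x)-|x-\sqrt r\,e_0|^2\big\}. \tag{2.2}
$$

The function $J$ is even and shift invariant. Its square root is 1-Lipschitz, so $J$ is 2-Lipschitz. Substituting $x=\tau e_0+x'$ in (2.2) shows that $\tau\mapsto b^*(\tau^2)$ is 1-Lipschitz. Clearly $1/2=b^*(0)\le b^*(r)\le1$.

The function $b^*$ is nondecreasing. Indeed, $J(x)$ is an infimum of expressions $\mathrm{const}+|Px|^2$ in which $P$ is an orthogonal projector, possibly zero. We have
$$
\tfrac12|P(\tau e_0+x')|^2-|x'|^2=\tfrac12\tau^2|Pe_0|^2+\tau\langle Pe_0,x'\rangle-\big(|x'|^2-\tfrac12|Px'|^2\big).
$$
This does not decrease when $(\tau,x')$ is replaced by $(k\tau,x'/k)$ with $k\ge1$.

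Finally, $J(x)\le J(x-Dw)+g\|w\|_0$. Applying (2.2) to a shift of $\pm(x-Dw)$, we obtain for all $x,w,j$ and all real $\tau$
$$
b^*(\tau^2)+g\|w\|_0+|x-Dw-\tau e_j|^2\ge\tfrac12\big(1+J(x)\big). \tag{2.3}
$$

### 2.2. Alternatives that no test detects

Let $\Pi_*$ put mass $2^{-|k|-1}$ at each nonzero integer $k$. In this subsection $\Pi=\Pi_*$ and $\gamma>0$. We assume that for some $\kappa>0$ and all large $n$
$$
\rho_n(r)\le n^{-b^*(r)-\kappa}\qquad\text{for all }r\ge0. \tag{2.4}
$$
We show that the hypothesis and the alternative then merge.

*Step 1: reduction to finitely many patterns of outliers.* For a finite set $\mathcal W$ of finitely supported sequences, define $J_{\mathcal W}$ by (2.1) with $w$ restricted to $\mathcal W$. We claim that $\mathcal W$ can be chosen so that
$$
\tfrac12\big(1+J_{\mathcal W}(x)\big)-|x-\tau e_0|^2<b^*(\tau^2)+\kappa/2\qquad\text{for all }x\text{ and }|\tau|\le R. \tag{2.5}
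$$

Give $l_2$ the weak topology. The set
$$
\mathcal K=\{(\tau,x):\ |\tau|\le R,\ \ 1-|x-\tau e_0|^2\ge b^*(\tau^2)+\kappa/2\}
$$
is compact. Let $\mathcal K_w$ be its subset on which
$$
\tfrac12\big(1+g\|w\|_0+|x-Dw|^2\big)-|x-\tau e_0|^2\ge b^*(\tau^2)+\kappa/2.
$$
The left side equals $-|x|^2/2$ plus a continuous function of $(\tau,x)$. It is therefore upper semicontinuous, and $\mathcal K_w$ is closed. By (2.2) the intersection of all the $\mathcal K_w$ is empty. So finitely many of them already have empty intersection, which is (2.5). We may assume $0\in\mathcal W$.

*Step 2: one block.* Let all $w\in\mathcal W$ be supported in $[-M_0,M_0]$, and let $\Lambda$ be the integer interval $[-M_0,M_0+p]$. Let $\varphi$ be the standard normal density on $\mathbb R^\Lambda$, and let $\mathcal N$ be the law of $\sigma^{-1}\sum_{|j|\le M_0}z_j\xi_j\mathbf a_j$. We compare the densities
$$
p_0=\varphi*\mathcal N,\qquad p_1=(1-\rho_n)p_0+f_1*\mathcal N,\qquad\text{where}\quad f_1(s)=\rho_n\int\varphi(s-\zeta e_0)\,Q_n(d\zeta).
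$$
They describe a block without a shock and a block with a possible shock at time 0.

For large $n$ the probabilities $\pi(k)=\mathsf P(z_1\xi_1=k)$ satisfy
$$
\pi(k+l)\ge2^{-|l|-1}\gamma_n\pi(k)\qquad\text{for all integers }k,l.
$$
For $w\in\mathcal W$, round the coordinates of $\sigma\ell w$ to the nearest integers and call the result $w^{(n)}$. Since $2^{-C\ell}=n^{-o(1)}$, we get
$$
p_0(s)\ge n^{-g\|w\|_0-o(1)}\,p_0(s-Dw^{(n)}/\sigma).
$$
Averaging over $\mathcal W$ gives $p_0\ge f_0*\mathcal N$, where
$$
f_0(s)=n^{-o(1)}\sum_{w\in\mathcal W}n^{-g\|w\|_0}\varphi(s-Dw^{(n)}/\sigma).
$$

The function $u^2/(u+v)$ is convex in $(u,v)$ and decreasing in $v$. By Jensen's inequality,
$$
\int(\sqrt{p_1}-\sqrt{p_0})^2\le\int\frac{(p_1-p_0)^2}{p_1+p_0}\le\rho_n^2+\int\frac{(f_1*\mathcal N)^2}{f_1*\mathcal N+p_0}\le\rho_n^2+\int\min\Big(f_1,\frac{f_1^2}{f_0}\Big). \tag{2.6}
$$

To bound $f_1$, split the range of $|\zeta|$ into $O(\ell)$ intervals $[k,k+1)$. By (2.4), the $k$th interval has $\rho_nQ_n$-mass at most $n^{-b^*(k^2/\ell^2)-\kappa}$. For $\zeta=\ell\tau$ we have $\varphi(\ell x-\zeta e_0)\le n^{-|x-\tau e_0|^2}$. Hence (2.5) and the Lipschitz property of $b^*(\tau^2)$ give, uniformly in $x$,
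$$
f_1(\ell x)\le n^{-(1+J_{\mathcal W}(x)+\kappa)/2+o(1)}.
$$

Let $|x|\le R+1$. If $J_{\mathcal W}(x)=1$, then $f_1(\ell x)\le n^{-1-\kappa/2+o(1)}$. Otherwise $f_0(\ell x)\ge n^{-J_{\mathcal W}(x)-o(1)}$, and so $f_1^2/f_0\le n^{-1-\kappa+o(1)}$ at the point $\ell x$.

The ball $|s|\le(R+1)\ell$ has volume $n^{o(1)}$. The integral of $f_1$ outside it is at most $\rho_n\mathsf P(\chi^2_{|\Lambda|}>\ell^2)=\rho_nn^{-1+o(1)}$. Also $\rho_n^2=o(1/n)$. Thus (2.6) yields
$$
\int(\sqrt{p_1}-\sqrt{p_0})^2=o(1/n). \tag{2.7}
$$

*Step 3: the whole sample.* In the Gaussian vector of Section 2.1, shocks at times $t\le0$ shift only the $p$ initial coordinates. They can be deleted at a cost $O(\rho_n\ell)$ in total variation. Shocks at times $t>n$ do not affect the data.

Extend the outliers to all $t\in\mathbb Z$. The sample is then a fixed function of the sequence
$$
\eta+\zeta+\sigma^{-1}\sum_jz_j\xi_j\mathbf a_j .
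$$
Pass from $H_\Phi$ to $H_{1n}$ in $|\Lambda|$ steps. At each step, switch on the shocks at those times $t\in[1,n]$ that lie in one residue class modulo $|\Lambda|$.

At a given step, remove from both sequences under comparison the shocks already switched on and the outliers at distance more than $M_0$ from the new shock times. This removes a common independent summand, so it cannot decrease the total variation distance. What remains consists of at most $n$ disjoint independent blocks $t+\Lambda$, with densities $p_0$ in one case and $p_1$ in the other, and independent $N(0,1)$ coordinates elsewhere. By (2.7) the distance at each step tends to zero. We have proved the following.

**Theorem 2.1.** *Let Conditions (i)–(ii) and (2.4) hold. Let $\Pi=\Pi_*$ and let $\gamma>0$ be arbitrary. Then the total variation distance between the laws of $(y_{1-p},\dots,y_n)$ under $H_\Phi$ and under $H_{1n}$ tends to zero. Thus the power of any test exceeds its size by at most $o(1)$, even if $\theta$, $\gamma$ and $\Pi$ are known.*

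### 2.3. Weighted frequencies of the residual vectors

Now let $\Pi$ be arbitrary and $\gamma\le\Gamma<\infty$. Fix $0<\delta\le g$. Let $\hat\theta_n$ be any estimator such that, under both $H_\Phi$ and $H_{1n}$,
$$
\sup_{\gamma\le\Gamma,\ \Pi}\mathsf P\big(|\hat\theta_n-\theta|>n^{-\delta}\big)\to0. \tag{2.8}
$$

Such estimators exist for every $\delta<\min(g,1/2)$. For example, find $\hat\mu_n$ from $\sum_t\arctan(y_t-\hat\mu_n)=0$. Estimate the autocovariances $c_0,\dots,c_p$ from
$$
e^{-\hat c_0/2}=\Big|n^{-1}\sum_te^{iy_t}\Big|,\qquad e^{\hat c_h-\hat c_0}=\Big|n^{-1}\sum_te^{i(y_t-y_{t-h})}\Big|,
$$
and solve the Yule–Walker equations. Only averages of bounded Lipschitz functions are involved. They differ in mean by $O(\gamma_n+\rho_n\ell)$ from the same averages for the clean Gaussian sequence, and the latter have variance $O(1/n)$. Monotonicity of the arctangent and the delta method give $\hat\theta_n-\theta=O_P(n^{-\min(g,1/2)})$, uniformly in $\gamma\le\Gamma$ and $\Pi$.

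Following Le Cam's discretization device, we round $\hat\theta_n$ to the lattice $n^{-1}\mathbb Z^{p+2}$. It then suffices to study nonrandom lattice points $\theta'=(\mu',\boldsymbol\beta',\sigma')$ with $|\theta'-\theta|\le2n^{-\delta}$. There are polynomially many of them. All bounds below are uniform in these $\theta'$, in $\gamma\le\Gamma$ and in $\Pi$. A prime marks objects computed from $\theta'$.

Put
$$
N=\lceil2/\delta\rceil,\qquad M=\max(Np,\lfloor\ln\ln n\rfloor),\qquad d=2M+1,
$$
$$
t_k=k\lceil\ln^2n\rceil,\qquad 1\le k\le n_1=\lfloor n/\lceil\ln^2n\rceil\rfloor-1.
$$
Identify $\mathbb R^d$ with the sequences supported in $[-M,M]$. The standardized residuals and the residual vectors are
$$
\varepsilon'_t=\frac1{\sigma'}\Big[y_t-\mu'-\sum_{j=1}^p\beta'_j(y_{t-j}-\mu')\Big],\qquad X_k=(\varepsilon'_{t_k+j})_{|j|\le M}.
$$

The coefficients of the power series $\sigma a'(z)/(\sigma'a(z))-1$ have $l_1$-norm $O(n^{-\delta})$. Hence, counting time from $t_k$,
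$$
X_k=Z+V,\qquad V=\Big(\zeta+\frac1{\sigma'}\sum_jz_j\xi_j\mathbf a'_j\Big)\Big|_{[-M,M]}+\Delta. \tag{2.9}
$$
Here $Z\sim N(0,\Sigma)$ is independent of $V$, the operator norm of $\Sigma-I$ is $O(n^{-\delta})$, and $|\Delta|\le Cn^{-\delta}\ln n$. The remainder $\Delta$ does not involve the outliers.

*Forecast errors.* Write $1/a'(z)=\sum_{h\ge0}\psi'_hz^h$. For $i=0,\dots,N-1$, let $h_i$ be the first maximizer of $|\psi'_h|$ over $ip\le h<(i+1)p$, and put
$$
u_i=\sum_{t=-ip}^{h_i}\psi'_{h_i-t}\,e_t .
$$
Then $\langle u_i,X_k\rangle$ is the standardized error in forecasting the observation at time $h_i$ from the $p$ observations preceding time $-ip$. The identity $a'(z)\sum_h\psi'_hz^h=1$ gives
$$
\langle u_i,\mathbf a'_j\rangle=0\qquad\text{unless}\quad j\in S_i=\{h_i\}\cup[-ip-p,\,-ip-1]. \tag{2.10}
$$
The sets $S_0,\dots,S_{N-1}$ are disjoint.

If $p$ consecutive coefficients of $1/a(z)$ vanished, all later ones would vanish too. Then $1/a$ would be a polynomial, which is impossible for $\boldsymbol\beta\ne0$. So for large $n$
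$$
|u_i|\le C,\qquad|\langle u_i,e_0\rangle|=|\psi'_{h_i}|\ge1/C. \tag{2.11}
$$

*Cells and weights.* The cells are the unit balls with centres $c\in\mathbb Z^d$, $|c|\le\ln^{2/3}n$. There are $n^{o(1)}$ of them. Define
$$
K(s)=(1-|s|^2)_+^{2N^2+1},\qquad\mathcal L=\prod_{i=0}^{N-1}\langle u_i,\nabla\rangle^{2N},\qquad f_c(s)=e^{(|s|^2-|c|^2)/2}\,(\mathcal LK)(s-c).
$$
The weight $f_c$ vanishes outside its cell. In the unit ball, $\mathcal LK$ is a fixed polynomial in $|s|^2$, $\langle u_i,s\rangle$ and $\langle u_i,u_j\rangle$. Therefore
$$
|f_c|\le C_n:=C\exp(\ln^{2/3}n).
$$

Put $F_c(m)=\mathsf Ef_c(Z+m)$ and $\delta_n=n^{-\delta/3}$. We claim that for large $n$, for all $c$ and all $m\in\mathbb R^d$,
$$
F_c(m)\ge-1/n, \tag{2.12}
$$
$$
|F_c(m)|\le1/n\qquad\text{if }\ \min_i|\langle u_i,m\rangle|\le\delta_n/2, \tag{2.13}
$$
$$
F_c(m)\ge\tfrac12\mathsf EK(Z+m-c)\qquad\text{if }\ \min_i|\langle u_i,m\rangle|\ge2\ \text{ and }\ |m|\le3\ln n. \tag{2.14}
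$$

To prove this, let $\varphi_\Sigma$ be the density of $Z$ and put
$$
U(s)=\tfrac12|s|^2-\tfrac12(s-m)^T\Sigma^{-1}(s-m).
$$
The operator $\mathcal L$ has even order $2N^2$. Integration by parts, as in Stein's identity, gives
$$
F_c(m)=\int K(s-c)\,\varphi_\Sigma(s-m)\,P(s)\,ds,\qquad P=e^{-U}\mathcal Le^{U}.
$$
Since $U$ is quadratic, $P$ is a sum of products indexed by the partial pairings of the $2N^2$ differentiations. An unpaired differentiation along $u_i$ contributes the factor
$$
\lambda_i(s)=\langle u_i,m\rangle+\langle u_i,(I-\Sigma^{-1})(s-m)\rangle .
$$
A pair contributes the factor $\langle u_i,(I-\Sigma^{-1})u_j\rangle=O(\delta_n^3)$.

Suppose first that $|m|>3\ln n$. In the cell we then have $|s-m|\ge2\ln n$ and $|P|\le C|s-m|^{2N^2}$. Also $\varphi_\Sigma(s-m)\le e^{-|s-m|^2/4}$. Hence $|F_c(m)|\le1/n$.

Now let $|m|\le3\ln n$. In the cell, $\lambda_i(s)=\langle u_i,m\rangle+o(\delta_n)$ and $|\lambda_i|\le C\ln n$. At each point of the cell there are two possibilities.

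- All $|\lambda_i|>\delta_n$. Then $P=(1+O(\delta_n))\prod_i\lambda_i^{2N}>0$.
- Some $|\lambda_i|\le\delta_n$. Bound each pair factor by $\delta_n^2$. Each of the $2N$ differentiations along $u_i$ then contributes at most $\delta_n$. Since $\delta_n^{2N}\le n^{-4/3}$, we get $|P|\le C\delta_n^{2N}(\ln n)^{2N^2}\le1/n$.

Relations (2.12)–(2.14) follow.

*Fluctuations.* The weighted and the ordinary frequency of a cell are
$$
T_c=\sum_{k=1}^{n_1}f_c(X_k),\qquad\nu_c=\sum_{k=1}^{n_1}I(|X_k-c|\le1).
$$
For every $\theta'$ they depend only on the windows $(y_t)_{t_k-M-p\le t\le t_k+M}$.

The joint law of these windows is within $o(1)$ of the product of their marginals in total variation. It suffices to check this for $\{v_t\}$, because the outliers are independent. Condition on the past up to the end of one window, and on all shocks. The first $p$ values of the next window are then Gaussian with bounded inverse covariance matrix. Replacing the state at the end of the earlier window by an independent stationary copy shifts their mean by a vector of expected norm $O(e^{-\ln^2n/C})$. The Markov property and summation over $k$ give the claim.

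For independent windows, apply Bernstein's inequality to $T_c$ and $\nu_c$, using $\operatorname{Var}T_c\le C_n^2\mathsf E\nu_c$. It shows that
$$
|T_c-\mathsf ET_c|\le C_n\ln^2n\,\big(1+\sqrt{\mathsf E\nu_c}\big),\qquad|\nu_c-\mathsf E\nu_c|\le\tfrac12\mathsf E\nu_c+\ln^2n, \tag{2.15}
$$
except with probability $O(e^{-\ln^2n/C})$. Consequently, under both $H_\Phi$ and $H_{1n}$, relations (2.15) hold simultaneously for all $c$ and $\theta'$ with probability tending to one.

### 2.4. The test for $H_\Phi$ and its power

Let $\hat T_c$ and $\hat\nu_c$ be the frequencies computed at the rounded estimator. We reject $H_\Phi$ when
$$
\max_c\frac{\hat T_c}{\sqrt{1+\hat\nu_c}}>\exp(\ln^{3/4}n). \tag{2.16}
$$
Apart from the estimator, the test depends only on $p$ and $\delta$.

*The level.* Let $H_\Phi$ hold. If a window contains fewer than $N$ outliers, one of the sets $S_i$ contains none. By (2.9)–(2.10) we then have $\langle u_i,V\rangle=\langle u_i,\Delta\rangle=o(\delta_n)$, so (2.13) applies. The probability of $N$ or more outliers in a window is at most $((d+p)\gamma_n)^N\le n^{-2+o(1)}$. Hence
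$$
|\mathsf ET_c|=n_1|\mathsf EF_c(V)|\le2.
$$
By (2.15), $|T_c|\le CC_n\ln^3n\,\sqrt{1+\nu_c}$ for all $c$ and $\theta'$ with probability tending to one. So the probability of (2.16) tends to zero.

*The power.* Let $H_{1n}$ hold, and suppose that for some $r\ge0$, some $\kappa>0$ and all large $n$
$$
\rho_n(r)\ge n^{-b^*(r)+\kappa}. \tag{2.17}
$$
Let $\gamma\le\Gamma$ and $\Pi$ depend on $n$ arbitrarily. It is enough to show that every subsequence has a further subsequence along which the power tends to one.

For integers $0\le k\le R\ell$ put $\rho_{nk}=\rho_nQ_n\{k\le|\zeta|<k+1\}$. Let $k_n$ maximize $\log_n\rho_{nk}+b^*(k^2/\ell^2)$. The maximum is at most 1. By (2.17) and the monotonicity and continuity of $b^*$, it is at least $\kappa-o(1)$. Pass to a subsequence along which the maximum tends to some $\kappa_1\ge\kappa$ and $k_n/\ell\to\tau_0$. Then
$$
\rho_{nk_n}=n^{-b^*(\tau_0^2)+\kappa_1+o(1)},\qquad\rho_{nk}\le n^{-b^*(k^2/\ell^2)+\kappa_1+o(1)}\quad\text{for all }k. \tag{2.18}
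$$
Condition (i) and $b^*(0)=1/2$ imply $\tau_0>0$.

Since $J$ is continuous, there is a finitely supported $x$ with
$$
\tfrac12\big(1+J(x)\big)-|x-\tau_0e_0|^2\ge b^*(\tau_0^2)-\kappa_1/4. \tag{2.19}
$$
Put $\omega=(1-J(x))/2\ge0$. Let $c$ be a lattice point nearest to $\ell x$, so that $|c-\ell x|\le C$. We bound $\mathsf ET_c$ from below and $\mathsf E\nu_c$ from above.

Consider the event that a window contains no outliers and exactly one shock, and that this shock is at the centre and lies in $[k_n,k_n+1)$. Its probability is at least $\rho_{nk_n}/4$. On this event $V=\zeta_0e_0+o(1)$, so by (2.11) relation (2.14) applies. The function $K$ is bounded below on the ball of radius $1/2$, whose volume is at least $d^{-d/2}=n^{-o(1)}$. Hence on this event
$$
F_c(V)\ge n^{-|x-\tau_0e_0|^2-o(1)}.
$$
Off this event we use (2.12). Together with (2.18)–(2.19), this gives
$$
\mathsf ET_c\ge n^{\omega+3\kappa_1/4-o(1)}. \tag{2.20}
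$$

Next we bound $\mathsf P(|X_1-c|\le1)$. Windows with at least $N$ outliers or at least two shocks have probability $o(1/n)$. Classify the remaining windows by the positions of the outliers, the position of the shock if there is one, and the integer part $k$ of its modulus. There are $n^{o(1)}$ classes.

Fix a class. Start from a fixed interval containing the support of $x$, and successively adjoin every interval $[j,j+p]$ that meets it and has an outlier at $j$. This gives an interval $\mathcal I$ lying within fixed bounds. The trace of each outlier is supported either inside $\mathcal I$ or outside it. Let $S$ be the set of positions of the outliers of the first kind.

Write the shock in $\mathcal I$ as $\ell\tau e_j$, with $\tau=0$ if there is none, and put
$$
\varrho=\operatorname{dist}\big(x-\tau e_j,\ \operatorname{span}\{\mathbf a_i:i\in S\}\big).
$$
Only finitely many sets $S$ can occur, and the $\mathbf a_i$ are linearly independent. So replacing $\mathbf a_i$ by $\mathbf a'_i$ changes $\varrho$ by $o(1)$, uniformly in $|\tau|\le R$.

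By (2.9), the event $|X_1-c|\le1$ forces the restriction of $Z$ to $\mathcal I$ to have norm at least $\ell(\varrho-o(1))$. This has conditional probability at most $n^{-\varrho^2+o(1)}$, whatever the values of the outliers.

If $\mathcal I$ contains no shock, the class has probability at most $\gamma_n^{|S|}$. By (2.1) it contributes at most
$$
n^{-J(x)+o(1)}=n^{-1+2\omega+o(1)}.
$$
If $\mathcal I$ contains a shock, the class has probability at most $\gamma_n^{|S|}\rho_{nk}$. By (2.18) and (2.3) it contributes at most
$$
n^{-(1+J(x))/2+\kappa_1+o(1)}=n^{-1+\omega+\kappa_1+o(1)}.
$$
Summing over the classes and the windows, we obtain
$$
\mathsf E\nu_c\le n^{2\omega+\kappa_1+o(1)}. \tag{2.21}
$$

By (2.15), (2.20) and (2.21), the left side of (2.16) is at least $n^{\kappa_1/4-o(1)}$ with probability tending to one. This proves the counterpart of Theorem 2.1.

**Theorem 2.2.** *Let $0<\delta\le g$ and $\Gamma<\infty$, and let the estimator satisfy (2.8). Under $H_\Phi$ the test (2.16) satisfies*
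$$
\sup_{\gamma\le\Gamma,\ \Pi}\mathsf P(H_\Phi\text{ is rejected})\to0.
$$
*Under any alternative $H_{1n}$ satisfying Conditions (i)–(ii) and (2.17),*
$$
\inf_{\gamma\le\Gamma,\ \Pi}\mathsf P(H_\Phi\text{ is rejected})\to1.
$$

The constants in (2.16) are chosen for the proof and are not meant for moderate $n$. Alternatives lying exactly on the boundary are not covered by either theorem.

Theorems 2.1–2.2 apply directly to shocks of a fixed size, since $b^*$ is nondecreasing. For $Q_n=N(0,A)$ we have $\rho_n(r)\le\rho_nn^{-r/A}$, with equality up to a factor $n^{o(1)}$ for each fixed $r$. This gives the following.

**Corollary 2.1.** *Let $\rho_n=n^{-b}$ with $b>1/2$. The conclusion of Theorem 2.2 holds for $b<b_{\rm cr}$, and that of Theorem 2.1 holds for $b>b_{\rm cr}$, where:*

*(a) $b_{\rm cr}=b^*(r)$ if the shocks equal $\pm\sqrt{2r\ln n}$, $r>0$;*

*(b) $b_{\rm cr}=\sup_{r\ge0}[b^*(r)-r/A]$ if $H_n$ is the fixed law $N(0,(1+A)\sigma^2)$, $A>0$.*

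### 2.5. Explicit form of the boundary and robustness

Let $g\ge1/2$. Two outliers already cost at least 1 in (2.1). With $\bar{\mathbf a}_j=\mathbf a_j/|\mathbf a_j|$ we therefore have
$$
J(x)=\min\big\{1,\ |x|^2,\ g+|x|^2-\sup_j\langle x,\bar{\mathbf a}_j\rangle^2\big\}.
$$
The numbers $\langle e_0,\bar{\mathbf a}_j\rangle^2$ sum to one. The largest of them is the number $q<1$ defined in (1.5).

Direct calculation gives two expressions for the curve (1.4):
$$
B(r)=\tfrac12+\max_{s\in\mathbb R}\big\{\tfrac12\min(1,s^2)-(s-\sqrt r)^2\big\}=\min_{0\le\lambda\le1}\Big\{1-\frac\lambda2+\frac{r\lambda}{2-\lambda}\Big\}. \tag{2.22}
$$
The maximizer $s(r)$ equals $2\sqrt r$, $1$ and $\sqrt r$ on $[0,\frac14]$, $[\frac14,1]$ and $[1,\infty)$ respectively. Thus $s(r)$ is nondecreasing and $s(r)/\sqrt r$ is nonincreasing. The minimizer $\lambda(r)$ is the point of $[0,1]$ nearest to $2-2\sqrt r$.

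We always have $b^*\le B$, because $J(x)\le\min(1,|x|^2)$. If $q\le g$, then $J(se_0)=\min(1,s^2)$, and so $b^*=B$.

Now let $q>g$ and $r>0$. Write $e_0=\sqrt q\,\mathbf f_1+\sqrt{1-q}\,\mathbf f_2$, where $\mathbf f_1,\mathbf f_2$ are orthonormal and $\mathbf f_1=\pm\bar{\mathbf a}_{j_0}$ for a suitable $j_0$. Put
$$
r_1=\frac{qr}g,\qquad r_2=\frac{(1-q)r}{1-g},\qquad\lambda_i=\lambda(r_i).
$$
Then $r_1>r_2$ and $\lambda_1\le\lambda_2$.

For the upper bound, write $x=x_1\mathbf f_1+x^\perp$ with $x^\perp\perp\mathbf f_1$. The value $J(x)$ is at most each of $|x|^2$, $g+|x^\perp|^2$ and $1$. Averaging these with weights $\lambda_1$, $\lambda_2-\lambda_1$ and $1-\lambda_2$ gives
$$
J(x)\le\lambda_1x_1^2+(1-\lambda_1)g+\lambda_2|x^\perp|^2+(1-\lambda_2)(1-g).
$$
Insert this in (2.2) and use $\sup_x\{\lambda|x|^2/2-|x-m|^2\}=\lambda|m|^2/(2-\lambda)$. By (2.22),
$$
b^*(r)\le gB(r_1)+(1-g)B(r_2).
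$$

For the lower bound, take $x=x_1\mathbf f_1+x_2\mathbf f_2$ with $x_1=\sqrt g\,s(r_1)$ and $x_2=\sqrt{1-g}\,s(r_2)$. The monotonicity properties of $s(r)$ and the inequality $g\ge1/2$ give
$$
\sqrt{(1-q)/q}\le x_2/x_1\le1.
$$
So the angles $\alpha_0$ and $\alpha_1$ that $e_0$ and $x$ make with $\mathbf f_1$ satisfy $\alpha_0\le\alpha_1\le\pi/4$.

For $j\ne j_0$ we have $\langle e_0,\bar{\mathbf a}_j\rangle^2\le1-q$. Hence $\pm\bar{\mathbf a}_j$ makes an angle of at least $\pi/2-\alpha_0$ with $e_0$. Its angle with $x$ is then at least $\pi/2-\alpha_1\ge\alpha_1$. It follows that $\sup_j\langle x,\bar{\mathbf a}_j\rangle^2=x_1^2$, and therefore
$$
J(x)\ge\min(g,x_1^2)+\min(1-g,x_2^2).
$$
Inserting this in (2.2) and using (2.22) gives the reverse inequality. We have proved the following.

**Theorem 2.3.** *Let $1/2\le g<1$ and $\bar q=\max(q,g)$. Then*
$$
b^*(r)=g\,B\Big(\frac{\bar q\,r}{g}\Big)+(1-g)\,B\Big(\frac{(1-\bar q)\,r}{1-g}\Big).
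$$

For example, take $p=1$, $\beta_1=1/2$, $g=1/2$ and the classical contaminating law $H=N(0,9\sigma^2)$. Without outliers the critical exponent is $\sup_r[B(r)-r/8]=8/9$. With outliers, Corollary 2.1(b) gives $21/26$.

For arbitrary $g$, let $d_k$ be the infimum of the distances from $e_0$ to spans of at most $k$ traces $\mathbf a_j$. Then
$$
J(se_0)=\min\{1,\ \min_{k\ge0}(kg+s^2d_k^2)\}.
$$
By continuity of $J$, we have $b^*(r)=1$ exactly when $J(\sqrt r\,e_0)=1$. If this holds at $r=1$, then $J(se_0)=\min(1,s^2)$ for all $s$, and so $b^*=B$. Since $B(1)=1$, we obtain the following.

**Corollary 2.2.** *For every $0<g<1$, $b^*(r)=1$ if and only if $kg+rd_k^2\ge1$ for all $k\ge0$. The curves $b^*$ and $B$ coincide if and only if $kg+d_k^2\ge1$ for all $k\ge0$.*

For $p=1$, only the run of consecutive traces whose support contains 0 affects $d_k$. On that support, the orthogonal complement of the run is spanned by $(\beta_1^{-j})_j$. The best run starts at 0, and so $d_k^{-2}=\sum_{j=0}^k\beta_1^{-2j}$. Shocks are therefore detectable for every $b\in(1/2,1)$ exactly when
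$$
r\ge\max_{0\le k<1/g}\,(1-kg)\sum_{j=0}^k\beta_1^{-2j}.
$$
This threshold grows exponentially in $1/g$. For clean data it equals 1.

We return to the intensity $\gamma n^{-1/2}$. When $\gamma=0$, Theorem 2.2 applies with $g$ arbitrarily close to one, so the test (2.16) attains the clean boundary $B$. If $q\le1/2$, as for $\boldsymbol\beta=(1,-1/2)^T$, it keeps this boundary for all $\gamma$ and $\Pi$.

If $q>1/2$, as in every AR(1) model, the concavity of $B$, strict on $[1/4,1]$, gives
$$
b^*(r)<B(r)\qquad\text{for}\quad\frac1{8q}<r<\frac1{2(1-q)}.
$$
Alternatives between the two curves are detected with probability tending to one when $\gamma=0$. For any $\gamma>0$, however small, and $\Pi=\Pi_*$, no test detects them. The limiting power in [2, 3] is continuous at $\gamma=0$ uniformly in $\Pi$. For these rarer alternatives, no test that detects them in clean data and keeps its level under outliers can have that property.
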